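# Dimension Laws for the Small-Batch Noise Penalty in Differentially Private Federated Learning with Smooth Losses and Small Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private federated learning (DPFL) with an untrusted server, clients with small batches send noisier updates. This motivates Robust-HDP (Malekmohammadi, Yu and Cao, 2024). Its noise is calibrated as if every local iterate were public, although the server sees one iterate per round. We determine how much of the resulting penalty is necessary.

Consider $E$ rounds, each consisting of one epoch of $m$ Poisson-sampled DPSGD steps with expected batch size $b$. The per-sample losses are $\beta$-smooth on $\mathbb R^p$, and the step size is $\eta\le 1/(6\beta m)$. Let $\epsilon\le1$, $\delta\le1/m$, $L=\log(1/\delta)$ and $u=\eta\beta\sqrt p/b$. Assume that $m$ exceeds $E/\epsilon^2$, $L^2$ and an absolute constant.

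If $u^2L\le1$, the full-batch noise level is necessary and sufficient up to constants. In general, up to factors polynomial in $EL/\epsilon$, the worst-case penalty in variance is $\min\{m,\exp(u\sqrt{2L}-u^2/2)\}$ for $u\le\sqrt{2L}$, and $m$ for larger $u$. For convex losses whose gradients need no clipping, it is $\min\{m,1+u^2\}$, up to the same kind of factors.

## 1. Introduction

A client that does not trust the server can protect its records by running DPSGD (Abadi et al., 2016) locally. Malekmohammadi et al. (2024) observed that the noise in the resulting update grows quickly as the batch size falls. Their algorithm, Robust-HDP, estimates each client's noise level and gives little weight to noisy clients.

Reweighting takes the noise levels as given. We ask whether clients with small batches need to be so noisy. The privacy theorem for Robust-HDP certifies the full-batch noise level only when the number $m$ of local steps is $O(E/\epsilon)$. For larger $m$, step-by-step accounting keeps the noise multiplier nearly constant, so the effective variance grows almost linearly in $m$.

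Two features of that paper suggest room for improvement. The server never sees the iterates inside a round. Also, the convergence theorem requires $\eta\le1/(6\beta m)$, which makes a round close to a translation. For an exact translation, a record is protected by all the noise of the round, including the noise added *before* it is sampled.

We show that the dimension decides whether this protection survives. In the setting of Assumption 3.1, our contributions are as follows.

- We prove that the small-batch penalty can be removed, up to a constant and without convexity, when $p\le b^2/(\eta^2\beta^2L)$.
- We determine the penalty in every dimension, up to factors polynomial in $EL/\epsilon$. It grows as a stretched exponential, and our upper and lower bounds have the same exponent, including its constants.
- For convex losses that need no clipping, we show that the penalty grows only linearly in $p$, up to powers of $L$, until it saturates.

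## 2. Related work

**Differential privacy.** We use the following definition.

**Definition 2.1** (Dwork et al., 2006). A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two adjacent datasets satisfy $P(U)\le e^\epsilon P'(U)+\delta$ for every event $U$.

Adjacent datasets differ by adding or removing one record. Ertan and van Dijk (2026) prove a floor of order $1/\sqrt{\log m}$ on the noise multiplier for one epoch when all steps are visible.

**Hidden iterates.** Privacy amplification by iteration (Feldman et al., 2018) and its extensions (Altschuler and Talwar, 2022; Chien and Li, 2025) use later noise to mask earlier updates. These guarantees do not depend on the dimension. By Theorem 3.3, no such guarantee can lower the noise multiplier below order $L^{-1/2}$ in our setting. Without smoothness, hiding iterates may give no benefit (Annamalai, 2024; see also Cebere et al., 2024).

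The closest work is that of Steinke et al. (2025). They compute the exact last-iterate privacy for linear losses and propose it as a heuristic for other losses. They observe that it depends little on the batch size, and they ask for theory that matches it. Their counterexamples use a regularizer or specially chosen other records. In our setting, we prove that linear losses predict the required noise up to a constant when $u^2L\le1$. We also find how the prediction fails as $u$ grows, using one smooth record and no regularizer.

**Heterogeneous DPFL.** Malekmohammadi et al. (2024) account for local steps one at a time. So does Heikkilä (2024), who notes that this need not be tight. Wang et al. (2026) find dimension-dependent leakage caused by data-dependent normalization. That effect is absent here because our normalization is public.

## 3. The noise level that a client needs

### 3.1. Noise level in the model updates

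Fix a client with public parameters $b\ge1$, $m$ and $N=mb$, and a dataset of at most $N$ records. In each of $E$ rounds, the server chooses $\theta_0$, possibly adaptively. The client computes

$$
\theta_k=\theta_{k-1}-\frac\eta b\Big(\sum_{j\in\mathcal B_k}\operatorname{clip}(\nabla\ell_j(\theta_{k-1}),c)+\mathcal N(0,c^2z^2I_p)\Big),\qquad k=1,\dots,m,
$$

and sends only $\theta_m-\theta_0$. Each record joins each batch independently with probability $1/m$.

The update divided by $-m\eta$ estimates the client's gradient. The noise injected into this estimate has variance $c^2Z/N^2$ per coordinate, where

$$Z=mz^2 .$$

Thus $Z$ compares different batch sizes on the same scale. Full-batch training needs $Z$ of order

$$Z_0=EL/\epsilon^2,\qquad L=\log(1/\delta).$$

**Assumption 3.1.** Every per-sample loss is $\beta$-smooth on $\mathbb R^p$, and $\eta\le1/(6\beta m)$. Also $0<\epsilon\le1$, $\log m\le L\le\sqrt m$ and $m\ge\max\{m_0,E/\epsilon^2\}$, where $m_0$ is an absolute constant.

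Let $Z^*$ be the infimum of the values $Z$ for which the client's transcript is $(\epsilon,\delta)$-DP for all such losses and all servers. Define $Z^*_{\rm cvx}$ in the same way for losses that are also convex and $c$-Lipschitz. Put

$$
u=\frac{\eta\beta\sqrt p}{b},\qquad \bar u=\min\{u,\sqrt{2L}\},\qquad
\Gamma=\min\Big\{m,\ \exp\big(\bar u\sqrt{2L}-\bar u^2/2\big)\Big\}.
$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

### 3.2. Privacy analysis for smooth losses

**Theorem 3.2.** Under Assumption 3.1,

$$
Z_0+\frac{\Gamma}{L^7}\ \lesssim\ Z^*\ \lesssim\ Z_0\,\Gamma\,(1+\log\Gamma).
$$

In particular, $Z^*\asymp Z_0$ when $u^2L\le1$.

**Discussion.** A gradient step both moves the model's distribution and locally compresses or stretches it. Earlier noise hides the movement, but it does not hide the change of volume. Each coordinate is stretched by a relative amount of at most $\eta\beta/b$, so $p$ coordinates give a signal of strength $u$. Only later noise erases this signal.

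A record is therefore exposed only if it is sampled near the end of a round, which has probability about $1/Z$. A test with false-positive rate $\delta$ then detects it with probability about $\delta\exp(u\sqrt{2L}-u^2/2)$. Balancing these probabilities gives $\Gamma$.

The main difficulty in the upper bound is to use the earlier noise when the other records' gradients are only Lipschitz. Lemma B.4 does so without differentiating a Hessian.

### 3.3. Privacy analysis for convex losses

**Theorem 3.3.** Under Assumption 3.1,

$$
Z_0+\min\Big\{\frac{u^2}{L^2},\frac mL\Big\}\ \lesssim\ Z^*_{\rm cvx}\ \lesssim\ Z_0+\min\{L^2u^2,\ mL\}.
$$

**Discussion.** A nonconvex loss can alternate positive and negative curvature while its gradient stays small. A convex Lipschitz loss has limited average curvature, so it needs a much larger dimension to produce the same signal.

In both theorems, privacy holds for every $Z$ above the upper bound and fails for every $Z$ below the lower bound. The proofs are in Appendix C.

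## 4. Consequences for Robust-HDP

Assumption 3.1 remains in force.

**RQ1: How far can the noise calibration be improved?** Letting $p\to\infty$ in Theorem 3.3 shows that any accountant that ignores the dimension needs $Z\gtrsim m/L$. When $u^2L\le1$, Theorem 3.2 lowers this to the optimal order $Z_0$, with no change to the algorithm.

With inverse-variance weights, the injected noise in the aggregate of the normalized updates has variance $c^2/\sum_i(N_i^2/Z_i)$ per coordinate. If every client satisfies $u^2L\le1$, batch sizes drop out of this expression up to constants.

**RQ2: When does the improvement disappear?** At $\eta=1/(6\beta m)$ we have $u=\sqrt p/(6N)$. The two theorems then give the following table, where $\approx$ hides factors polynomial in $EL/\epsilon$.

| Dimension | $Z^*$ | $Z^*_{\rm cvx}$ |
|---|---|---|
| $p\le36N^2/L$ | $\asymp Z_0$ | $\asymp Z_0$ |
| $36N^2/L\le p\le72N^2L$ | $\approx\Gamma$ | $\approx Z_0$ |
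| $p\ge72N^2L$ | $\approx m$ | $\approx\min\{m,p/N^2\}$ |

**RQ3: How sharp is the transition?** Fix $E$, $\epsilon$, $A\ge1$ and $y\in(0,2A]$. Let $\delta=m^{-A}$ and $u^2=(y+o(1))\log m$. As $m\to\infty$,

$$
Z^*=m^{\min\{1,\ \sqrt{2Ay}-y/2\}+o(1)},\qquad Z^*_{\rm cvx}=m^{o(1)}.
$$

The first exponent reaches $1$ exactly at $y=2(\sqrt A-\sqrt{A-1})^2$.

## 5. Conclusion

For smooth losses and small local steps, the small-batch penalty that motivates Robust-HDP comes from loose accounting in low dimension. In high dimension, local DPSGD cannot avoid it in the worst case. The parameter $\eta\beta\sqrt p/b$ governs the transition, and convexity changes its growth in $p$ from stretched exponential to linear.

# Appendix

## A. Notations

Measure the parameter in units of $\eta cz/b$. A round becomes

$$
X_k=X_{k-1}+F_k(X_{k-1})+\xi_k,\qquad F_k=\sum_{j\in\mathcal B_k}v_j,\qquad \xi_k\sim\mathcal N(0,I_p).
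$$

Clipping is nonexpansive, so each field $v_j$ satisfies

$$
|v_j|\le\mu:=1/z=\sqrt{m/Z},\qquad \operatorname{Lip}(v_j)\le\gamma:=\frac{\eta\beta}b\le\frac1{6mb}. \tag{1}
$$

Hence $\|\nabla v_j\|_F\le\gamma\sqrt p=u$. Conversely, every gradient field satisfying (1) comes from a $c$-Lipschitz, $\beta$-smooth loss. We write $\|\cdot\|$ for the operator norm.

The record on which two adjacent datasets differ is the *target*, and its field is $v$. Step $k$ has *depth* $r=m-k+1$. For $s\in(0,1]$, put

$$R(s)=\sqrt{2\log(1/s)},\qquad J(s)=s\sqrt{2\log(e/s)},\qquad J(0)=0.$$

The function $J$ is increasing, and $J(s)/s$ is decreasing. We take $m_0$, and hence $L$, sufficiently large throughout.

## B. Assumptions and lemmas

Assumption 3.1 holds throughout.

### B.1. The batches of the other records

Let $n_i$ count the non-target records in batch $i$. Then $\kappa_i=\gamma(n_i+1)$ bounds $\operatorname{Lip}(F_i)$, whatever weight in $[0,1]$ the target receives.

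**Lemma B.1.** With probability at least $1-\delta/2$, every window of $n\ge L$ consecutive steps in every round, relabelled $1,\dots,n$, satisfies

$$
\sum_{i=1}^n\kappa_i\le\frac{2n}m,\qquad \sum_{i=1}^n\frac{\kappa_i}{\sqrt{n-i+1}}\le\frac2{\sqrt n}. \tag{2}
$$

*Proof.* For $w_i\in[0,1]$ we have $\mathbb Ee^{w_in_i}\le e^{2bw_i}$. Thus $\sum w_in_i\le2b\sum w_i+5L$, except with probability $\delta^5$. Apply this with the two choices of weights in (2). There are at most $2Em^2\le2m^3$ events, and $2m^3\delta^5\le\delta/2$. The two sums are then at most $(3n+5L)/(6m)$ and $(6\sqrt n+5L)/(6m)$. Now use $L\le n\le m$ and $L\le\sqrt m$. ∎

For the upper bounds, we condition on non-target batches satisfying (2). Their law is the same for both datasets.

### B.2. One use of the target

Call a random variable $S$ *$(\sigma,\chi)$-sub-gamma* if

$$\log\mathbb Ee^{\lambda S}\le\frac{\lambda^2\sigma^2}{2(1-\chi|\lambda|)}\quad\text{whenever }\chi|\lambda|<1.$$

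Let $g\in[0,1]$ be a random variable with mean $s>0$. Jensen's inequality gives $\exp(\lambda\mathbb E[gS]/s)\le\mathbb Ee^{\lambda S}/s$. The usual optimization over $\lambda$ (Boucheron et al., 2013, §2.4) yields

$$
|\mathbb E[gS]|\le s\big(\sigma R(s)+\chi R(s)^2/2\big). \tag{3}
$$

A *test function* is a $C^1$ function $g:\mathbb R^p\to(0,1)$ with bounded gradient. Call a path of laws $(Q_t)_{t\in[0,1]}$ *$(\sigma,\chi)$-slow* if, for every test function, $s(t)=\int g\,dQ_t$ is $C^1$ and $|s'|$ is at most the right side of (3). That expression is concave in $s$, so mixtures of $(\sigma,\chi)$-slow paths are $(\sigma,\chi)$-slow.

**Lemma B.2.** Let $(Q_t)$ be $(\sigma,\chi)$-slow with $\chi\le1$. For $\rho\ge0$, put $\Xi=(e^\chi(\rho+\sigma)^2-\rho^2)/2$. Every event $U$ satisfies

$$
|Q_1(U)-Q_0(U)|\le\big(\sigma+\chi(\rho+\sigma)\big)e^\Xi\,J\big(\min\{Q_0(U),Q_1(U)\}\big)+e^{-\rho^2/2}. \tag{4}
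$$

*Proof.* By approximation, it suffices to treat a test function. Let $s_*=\max_ts(t)$. If $R(s_*)>\rho$, the last term of (4) suffices.

Otherwise, slowness gives $|\frac d{dt}R(s)|\le\sigma+\chi R(s)/2$. By Grönwall's inequality, $R(s(t))\le e^{\chi/2}(R(s_*)+\sigma)$ for all $t$. Since $\Xi$ increases with $\rho$, it follows that $s_*\le e^\Xi s(t)$, and hence $J(s_*)\le e^\Xi J(s(t))$. It also follows that $|s'|\le(\sigma+\chi(\rho+\sigma))J(s_*)$. Integrate over $t$. ∎

Fix a step $k$ and the target's participation in all other steps. Let $Q_t$ be the law of $X_m$ when the target contributes $tv$ to $F_k$.

In the next two lemmas, all fields are $C^1$. This is enough for our purposes. Mollification preserves (1) and convexity, the output laws converge weakly, and (4) passes to the limit for continuous test functions and then to events.

Write $H_i=\nabla F_i(X_{i-1})$. This matrix depends only on $\xi_1,\dots,\xi_{i-1}$.

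The first lemma uses later noise. It is a version of privacy amplification by iteration.

**Lemma B.3.** At depth $r$, the path $(Q_t)$ is $(e^2\mu/\sqrt r,\,0)$-slow.

*Proof.* For $i\ge k$, let $Y_i=\partial_tX_i$. Then $Y_k=v(X_{k-1})$, and $Y_i=(I+H_i)Y_{i-1}$ for $i>k$. So $Y_i$ is determined before $\xi_i$, and $|Y_i|\le e^2\mu$ by (2).

Since $Y_m=(\partial X_m/\partial\xi_i)Y_i$, Gaussian integration by parts gives $s'=\mathbb E[g(X_m)\langle Y_i,\xi_i\rangle]$ for each $i\ge k$. The average $r^{-1}\sum_{i\ge k}\langle Y_i,\xi_i\rangle$ is $(e^2\mu/\sqrt r,0)$-sub-gamma, by successive conditioning. Apply (3). ∎

The second lemma uses earlier noise.

**Lemma B.4.** Let $n$ be an integer with $L\le n\le\min\{k,m/6\}$. Put $\kappa=2n/m$ and $\alpha=\mu/\sqrt n$. The path $(Q_t)$ is $(\sigma,O(\gamma))$-slow, where

(a) $\sigma=e^{3\kappa}u+O(\alpha)$ in general;

(b) $\sigma=O(\alpha+\sqrt{\alpha u})$ if $-v$ is the gradient of a convex function.

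*Proof.* Condition on $X_{k-n}$ and relabel the next $n$ steps as $1,\dots,n$. Averaging over the steps after this window turns a test function of $X_m$ into a test function $g$ of $X_n$. Thus

$$s'=\mathbb E\langle\nabla g(X_n),v(X_{n-1})\rangle.$$

*Step 1: a decomposition of the identity.* Let $r_l=n-l+1$. Starting from $D_0=0$ and $A_1=I$, define matrices recursively by

$$
D_i=(I+H_i)D_{i-1}+\sum_{l\le i}\frac{A_l}{r_l},\qquad A_l=-H_lD_{l-1}\quad(l\ge2).
$$

Each $A_l$ depends only on $\xi_1,\dots,\xi_{l-1}$. Summing the increments of $D_i$ gives

$$
D_i=\frac in I-\sum_{l=2}^i\frac{n-i}{r_l}A_l .
$$

Hence $D_n=I$. Also $\|D_i\|\le1+\sum_{l\le i}\kappa_l\|D_{l-1}\|$, so $\|D_i\|\le e^\kappa$ by induction. Therefore $\|A_l\|\le a_l$, where $a_1=1$ and $a_l=e^\kappa\kappa_l$ for $l\ge2$. By (2),

$$
\sum_la_l\le e^{2\kappa},\qquad\sum_l\frac{a_l}{\sqrt{r_l}}=O(n^{-1/2}). \tag{5}
$$

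Let $G_l=r_l^{-1/2}\sum_{i=l}^n\xi_i$. This is a standard Gaussian vector, independent of the earlier noise and of the differences among $\xi_l,\dots,\xi_n$. Derivatives in $G_l$ hold those variables fixed, so $\partial/\partial G_l=r_l^{-1/2}\sum_{i\ge l}\partial/\partial\xi_i$. Unrolling the recursion gives

$$
I=D_n=\sum_i\frac{\partial X_n}{\partial\xi_i}\sum_{l\le i}\frac{A_l}{r_l}=\sum_l\frac{\partial X_n}{\partial G_l}\,\frac{A_l}{\sqrt{r_l}} .
$$

*Step 2: integration by parts.* Put $\phi_l=A_lv(X_{n-1})/\sqrt{r_l}$. The last identity gives

$$
s'=\sum_l\mathbb E[g(X_n)S_l],\qquad S_l=\langle\phi_l,G_l\rangle-\operatorname{tr}\nabla\phi_l, \tag{6}
$$

where $\nabla\phi_l$ is the derivative in $G_l$. The matrix $A_l$ does not depend on $G_l$. Hence

$$
\nabla\phi_l=A_l\,\nabla v(X_{n-1})\,K_l,\qquad K_l=\frac1{r_l}\sum_{i=l}^{n-1}\frac{\partial X_{n-1}}{\partial\xi_i},\qquad\|K_l\|\le e^\kappa .
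$$

It follows that $|\phi_l|\le a_l\mu/\sqrt{r_l}$, $\|\nabla\phi_l\|_F\le a_le^\kappa u$ and $\|\nabla\phi_l\|\le\chi_l:=a_le^\kappa\gamma$.

*Step 3: exponential moments.* We use a standard change of variables (see Üstünel and Zakai, 2000). For $|\lambda|\chi_l<1$, the map $G_l\mapsto G_l-\lambda\phi_l$ is a diffeomorphism with positive Jacobian. Therefore

$$
\mathbb E\Big[\det(I-\lambda\nabla\phi_l)\exp\big(\lambda\langle\phi_l,G_l\rangle-\lambda^2|\phi_l|^2/2\big)\Big]=1. \tag{7}
$$

For $\|B\|<1$, the power series and the bound $|\operatorname{tr}B^j|\le\|B\|_F^2\|B\|^{j-2}$ for $j\ge2$ give

$$
\log\det(I-B)\ge-\operatorname{tr}B-\frac{\|B\|_F^2}{2(1-\|B\|)}. \tag{8}
$$

So $S_l$ is $\big(a_l(\mu/\sqrt{r_l}+e^\kappa u),\chi_l\big)$-sub-gamma. Apply (3) to each term of (6) and sum using (5). This proves (a).

*Step 4: convexity.* Now $V=-\nabla v(X_{n-1})$ satisfies $0\preceq V\preceq\gamma I$, so $\|V\|_F^2\le\gamma\operatorname{tr}V$. Also $\|K_1-I\|\le e^\kappa-1+1/n\le1/2$, so $\operatorname{tr}(VK_1)\ge\frac12\operatorname{tr}V$.

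Take $l=1$ and $\lambda_0=1/(16\gamma)$. By (8), the determinant in (7) is at least $\exp(\lambda_0\operatorname{tr}V/4)$. Hence

$$
\mathbb E\exp\big(\lambda_0\operatorname{tr}V/4-\lambda_0\alpha|G_1|\big)\le e^{\lambda_0^2\alpha^2/2}.
$$

Gaussian concentration gives $\mathbb Ee^{\lambda_0\alpha|G_1|}\le\exp(\lambda_0\alpha\sqrt p+\lambda_0^2\alpha^2/2)$. Combine these two bounds by Cauchy–Schwarz, and then use Jensen's inequality, to get

$$
\log\mathbb Ee^{x\operatorname{tr}V}\le\frac x\gamma\Big(4\alpha u+\frac{\alpha^2}4\Big)\qquad\text{for }0\le x\le\frac1{128\gamma}. \tag{9}
$$

For any $l$ we have $\|\nabla\phi_l\|_F^2\le2a_l^2\gamma\operatorname{tr}V$. If $|\lambda|\le1/(16a_l\gamma)$, then (7), (8) and Cauchy–Schwarz give

$$
\mathbb Ee^{\lambda S_l/2}\le e^{\lambda^2a_l^2\mu^2/(4r_l)}\Big(\mathbb Ee^{2\lambda^2a_l^2\gamma\operatorname{tr}V}\Big)^{1/2}.
$$

By (9), $S_l$ is sub-gamma with parameters $O\big(a_l(\mu/\sqrt{r_l}+\alpha+\sqrt{\alpha u})\big)$ and $32a_l\gamma$. Summing as before proves (b). ∎

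### B.3. Composition over rounds

For $\pi\in[0,1]$, sample the target with probability $\pi/m$ at each step. Let $P_\pi$ be the law of one round's output given the history, and let $\mathbf P_\pi$ be the law of the transcript. The values $\pi=0,1$ correspond to the two adjacent datasets.

We condition on the randomness of the server and the other clients. The laws then have positive densities that are polynomial in $\pi$.

**Lemma B.5.** Let $0<\tau\le\nu$. Suppose that $|\partial_\pi P_\pi(U)|\le\nu J(P_\pi(U))+\tau$ for every round, history, $\pi$ and event $U$. Then every transcript event $U$ satisfies

$$|\partial_\pi\mathbf P_\pi(U)|\le O(\nu\sqrt E)\,J(\mathbf P_\pi(U))+8E\tau .$$

*Proof.* Let $S$ be the derivative in $\pi$ of the log-density of one round. Then $\mathbb ES=0$. Splitting $U$ according to the sign of $S$ gives

$$\mathbb E[|S|1_U]\le2\nu J(P_\pi(U))+2\tau.$$

Define $s_0$ by $\nu J(s_0)=\tau$. When $P_\pi(U)\ge s_0$, the right side is at most $4\nu J(P_\pi(U))$. Taking $U=\{|S|>x\}$ yields

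$$P_\pi(|S|>x)\le\max\{s_0,\ e^{1-x^2/(32\nu^2)}\}.$$

Let $x_0>0$ make the two terms equal. Then $\mathbb E[|S|1_{|S|>x_0}]\le4\tau$, and $S1_{|S|\le x_0}$ has sub-Gaussian tails at scale $O(\nu)$. After centering, $S$ is the sum of an $(O(\nu),0)$-sub-gamma variable and a remainder of $L^1$ norm at most $8\tau$.

The derivative of the transcript's log-density is the sum of the $E$ variables $S$. By successive conditioning, their first parts sum to an $(O(\nu\sqrt E),0)$-sub-gamma variable. Apply (3) and add the remainders. ∎

### B.4. A convex function with a detectable gradient step

The next construction is inspired by the chaotic gradients of free energies (Chatterjee, 2014). Let $\mathcal A$ be a maximal set of unit vectors in $\mathbb R^d$ with pairwise distances at least $1$. Comparing volumes gives $|\mathcal A|\le3^d$, and maximality gives $\max_{a\in\mathcal A}\langle a,y\rangle\ge|y|/2$. Put

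$$
\psi(y)=\log\sum_{a\in\mathcal A}e^{\langle a,y\rangle},\qquad q_a=e^{\langle a,y\rangle-\psi(y)},\qquad f=\Delta\psi=\frac12\sum_{a,a'}q_aq_{a'}|a-a'|^2 .
$$

The function $\psi$ is convex, $1$-Lipschitz and $1$-smooth, and $0\le f\le1$.

**Lemma B.6.** There are absolute constants $\omega_0,a_0,\gamma_0>0$ with the following property for every $d$. Let $Y\sim\mathcal N(0,(d/\omega^2)I_d)$ and $\zeta\sim\mathcal N(0,tI_d)$ be independent, where $\omega\in[\omega_0,2\omega_0]$ and $t\le100$. For $0<\gamma\le\gamma_0$,

$$\mathbb Ef(Y-\gamma\nabla\psi(Y)+\zeta)-\mathbb Ef(Y+\zeta)\ge a_0\gamma .$$

*Proof.* The quantity $\langle y,\nabla\psi(y)\rangle$ equals $\psi(y)$ minus the entropy of $q$. It therefore lies between $|y|/2-d\log3$ and $|y|$. Integration by parts gives $\mathbb Ef(Y)=(\omega^2/d)\mathbb E\langle Y,\nabla\psi(Y)\rangle$. Since $\sqrt{2/\pi}\,d/\omega\le\mathbb E|Y|\le d/\omega$,

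$$\mathbb Ef(Y)\le\omega\ \text{ for all }\omega>0,\qquad\mathbb Ef(Y)\ge\omega/4\ \text{ for }\omega\le1/10. \tag{10}$$

Let $a_*$ maximize $\langle a,y\rangle$, and put $T(y)=\sum_{a\ne a_*}e^{-\langle a_*-a,y\rangle}$. All distances in $\mathcal A$ lie in $[1,2]$, so $f\asymp1-q_{a_*}\asymp\min\{1,T\}$. Since $T(y/2)\ge\sqrt{T(y)}$, we get $\sqrt{f(y)}\lesssim f(y/2)$. Applying (10) to $Y/2$ gives $\mathbb E\sqrt{f(Y)}\lesssim\omega$. For $\omega\le1/10$, Hölder's inequality now gives

$$\mathbb Ef(Y)^2\ge\frac{(\mathbb Ef(Y))^3}{(\mathbb E\sqrt{f(Y)})^2}\gtrsim\omega .$$

Put $\bar f(y)=\mathbb Ef(y+\zeta)$. The ratio $f(y+\zeta)/f(y)$ is a weighted average of the terms $e^{\langle a+a',\zeta\rangle}$, divided by $(\sum_aq_ae^{\langle a,\zeta\rangle})^2$. By Jensen's inequality, its logarithm has mean at least $-t$. Thus $\bar f\ge e^{-t}f$. Also $\mathbb E\bar f(Y)^2\le\mathbb Ef(Y+\zeta)\le\omega$ by (10).

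Integration by parts and Cauchy–Schwarz give

$$
-\mathbb E\langle\nabla\bar f(Y),\nabla\psi(Y)\rangle
=\mathbb E[\bar ff]-\frac{\omega^2}d\mathbb E\big[\bar f\,\langle Y,\nabla\psi\rangle\big]
\ge e^{-100}\,\mathbb Ef(Y)^2-\omega^{3/2}.
$$

For a small enough $\omega_0$, this is at least an absolute constant $2a_0>0$. Differentiating the weights $q_a$ twice shows that $\|\nabla^2f\|=O(1)$, because all $a$ are unit vectors. Taylor's theorem bounds the difference in the lemma below by $2a_0\gamma-O(\gamma^2)$. ∎

## C. Proofs

### C.1. Upper bounds in Theorems 3.2 and 3.3

Let $C_0$ be a large absolute constant, and suppose $Z\ge C_0Z_0$. Let $Q_k^1$ and $Q_k^0$ be the laws of a round's output when the target is forced into or out of batch $k$. In the other steps it is sampled at rate $\pi/m$. Then

$$\partial_\pi P_\pi(U)=\frac1m\sum_{k=1}^m\big(Q_k^1(U)-Q_k^0(U)\big),$$

and $P_\pi(U)$ lies between $Q_k^0(U)$ and $Q_k^1(U)$. Slowness survives mixing over the target's other participations. So Lemma B.2 gives bounds

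$$|Q_k^1(U)-Q_k^0(U)|\le\nu_kJ(P_\pi(U))+\tau_k,$$

and Lemma B.5 applies with any upper bounds $\nu\ge\tau$ on the averages of $\nu_k$ and $\tau_k$.

**Early steps.** For depth $r\ge\mu^2L$, use Lemma B.3 with $\rho=\sqrt{6L}$. Then $\Xi=O(1)$, $\nu_k=O(\mu/\sqrt r)$ and $\tau_k=\delta^3$. These steps contribute $O(\mu/\sqrt m)=O(Z^{-1/2})$ to the average of $\nu_k$.

The remaining steps are *late*. Their fraction is at most $\mu^2L/m=L/Z\le1/2$, so each has $k\ge m/2$. If $Z\ge mL$, there are none. This handles the late steps when $\Gamma=m$ in Theorem 3.2, and for the bound $mL$ in Theorem 3.3.

**Late steps, smooth losses.** Suppose $\Gamma<m$. Since $m\le e^L$, we have $u<\sqrt{2L}$ and

$$\log\Gamma=u\sqrt{2L}-u^2/2\ge u\sqrt{L/2}.$$

Put $\Lambda=1+\log\Gamma$, and assume $Z\ge C_0Z_0\Gamma\Lambda$. Use Lemma B.4(a) with $n=\lfloor m/(6\Lambda)\rfloor$, which is at least $\sqrt m\ge L$. This gives $\chi=O(1/m)$ and

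$$\sigma=u+O(u/\Lambda)+O(\sqrt{\Lambda/Z})=u+O(L^{-1/2}).$$

Take $\rho=\sqrt{2L}-u$. Then $e^{-\rho^2/2}=\Gamma\delta$ and

$$\Xi=L-\rho^2/2+O(1)=\log\Gamma+O(1).$$

Hence $\nu_k=O(\Lambda\Gamma/\sqrt L)$ and $\tau_k=\Gamma\delta$. The fraction of late steps is at most $\epsilon^2/(C_0E\Gamma\Lambda)$. Their contributions to the two averages are therefore $O(\epsilon^2/(C_0E\sqrt L))$ and at most $\epsilon^2\delta/(C_0E)$.

**Late steps, convex losses.** Assume $Z\ge C_0Z_0+L^2u^2$. Lemma B.4(b) with $n=\lfloor m/6\rfloor$ gives $\alpha=O(Z^{-1/2})$ and $\sigma=O(L^{-1/2})$. With $\rho=\sqrt{6L}$ we get $\Xi=O(1)$, $\nu_k=O(L^{-1/2})$ and $\tau_k=\delta^3$. The fraction of late steps is at most $\epsilon^2/(C_0E)$, so their contributions obey the same bounds.

**Composition.** We have $\delta^3\le\delta\epsilon^2/(Em)$. So, for $m_0\ge C_0$, we may take in every case

$$\nu=O\Big(\frac\epsilon{\sqrt{C_0EL}}\Big),\qquad\tau=\frac{2\epsilon\delta}{C_0E}\le\nu .$$

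Let $s(\pi)=\mathbf P_\pi(U)$. Whenever $s\ge\delta/6$, we have $J(s)\le2s\sqrt L$. Lemma B.5 then gives $|s'|\le\epsilon s$, provided $C_0$ is large enough. Hence $\log\max\{s,\delta/6\}$ is $\epsilon$-Lipschitz in $\pi$.

It follows that $s(1)\le e^\epsilon s(0)+\delta/2$, and likewise with $0$ and $1$ exchanged. Adding the failure probability from Lemma B.1 gives $(\epsilon,\delta)$-DP. ∎

### C.2. The lower bound $Z_0$

In all lower bounds, the non-target records have constant losses. We write $P_0$ and $P_1$ for the laws without and with the target.

Let $v$ be a constant vector of norm $\mu$, which comes from a linear loss. Sum the $E$ updates, project on the direction of $v$, and divide by $\sqrt{Em}$. The result is $\mathcal N(0,1)$ under $P_0$. Under $P_1$ it has an additional independent shift $\mu\operatorname{Bin}(Em,1/m)/\sqrt{Em}$. This is the pair studied by Steinke et al. (2025).

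The binomial has median $E$, so the shift is at least $x=\sqrt{E/Z}$ with probability at least $1/2$. Let $\bar\Phi$ be the standard Gaussian tail, and choose $t\asymp\sqrt L$ with $\bar\Phi(t)=\sqrt\delta$. Privacy, together with $\sqrt\delta\le m^{-1/2}\le\epsilon$, implies

$$1+t\min\{x,t\}\le\frac{\bar\Phi(t-x)}{\bar\Phi(t)}\le2e^\epsilon-1+2\sqrt\delta\le1+6\epsilon .$$

The first inequality holds because the Gaussian density on $[0,t]$ is at least $t\bar\Phi(t)$. Since $t^2>6$, we get $x\le6\epsilon/t$. Thus $Z\gtrsim Z_0$ in both theorems. ∎

### C.3. The remaining lower bound in Theorem 3.2

By C.2 we may assume $\Gamma\ge L^7$. Then $m\ge L^7$, $\bar u\ge L^{-1/2}$ and $p\ge\bar u^2/\gamma^2\ge L^{13}$. Suppose $Z\le\Gamma/L^7$. We show that the first round, started at $X_0=0$, is not $(\epsilon,\delta)$-DP.

**The loss.** Take an even triangle wave with period $4$, slopes $\pm1$ and range $[-1,1]$. Convolve it with $\mathcal N(0,L^{-2})$, and call the result $w$. Then:

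- $w'$ is odd, and $|w|,|w'|\le1$;
- $|w^{(j)}|=O(L^{j-1})$ for $2\le j\le4$;
- the average of $(w')^2$ over a period is $1-O(1/L)$.

Put

$$
r_0=\lceil Lm/\Gamma\rceil,\qquad h=L^2\sqrt{r_0},\qquad\bar\gamma=\bar u/\sqrt p,\qquad v(x)_j=\bar\gamma\,h\,w(x_j/h).
$$

This is a gradient field with Lipschitz constant at most $\bar\gamma\le\gamma$. Also $|v|^2\le\bar u^2h^2\le4L^6m/\Gamma\le m/Z$. So (1) holds.

**The test.** Let $T_j=-w'(X_{m,j}/h)$, and let $U$ be the event $p^{-1/2}\sum_jT_j\ge\sqrt{2L}$. Under $P_0$, the $T_j$ are independent, centered and in $[-1,1]$. Hoeffding's inequality gives $P_0(U)\le\delta$.

**Its power.** Condition on the target being sampled exactly once, at a given depth $r\le r_0$. The coordinates of $X_m/h$ are independent copies of

$$Y+\bar\gamma w(Y)+\zeta,$$

where $Y$ and $\zeta$ are independent centered Gaussians. Their variances are $(m-r)/h^2\ge L^2/4$ and $r/h^2\le L^{-4}$. The Fourier series of the density of $Y$ modulo $4$ shows that this density is uniform up to a factor $1+O(L^{-2})$.

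Since $\mathbb Ew'(Y+\zeta)=0$, Taylor expansion in $\bar\gamma$ and then in $\zeta$ gives

$$
\mathbb ET_j=-\bar\gamma\,\mathbb E[w''(Y)w(Y)]+O(\bar\gamma L^3L^{-4})+O(\bar\gamma^2L^2)=\bar\gamma\,(1+O(1/L)).
$$

The last equality uses $-\int w''w=\int(w')^2$ over a period, and $\bar\gamma\le1/m$. Also $\mathbb ET_j^2=\mathbb Ew'(Y)^2+O(L(\bar\gamma+L^{-2}))$, so $\operatorname{Var}T_j=1-O(1/L)$. The threshold of the test is therefore

$$\sqrt{2L}-\bar u+O(L^{-1/2})$$

standard deviations above the mean.

We use the following consequence of Cramér's theorem in the uniform form of Feller (1943). Take $p$ independent, identically distributed, centered variables, bounded by $2$ in absolute value and with variance at least $1/2$. If $p$ exceeds an absolute constant and $0\le x\le p^{1/6}$, their standardized sum is at least $x$ with probability $\gtrsim(1+x)^{-1}e^{-x^2/2}$.

Apply this with $x$ equal to the positive part of the standardized threshold. The conditional probability of $U$ is

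$$\gtrsim L^{-1/2}e^{-(\sqrt{2L}-\bar u)^2/2}\ge L^{-1/2}\,\Gamma\delta .$$

The target is sampled exactly once, at some depth $r\le r_0$, with probability at least $r_0/(em)\ge L/(e\Gamma)$. Hence $P_1(U)\gtrsim\sqrt L\,\delta$. For large $L$, this exceeds $(e+1)\delta\ge e^\epsilon P_0(U)+\delta$. ∎

### C.4. The remaining lower bound in Theorem 3.3

Let $C_1$ be a large absolute constant, and put

$$
d=\Big\lfloor\min\Big\{\frac{u^2}{C_1L},\ \omega_0^2m\Big\}\Big\rfloor .
$$

If $d=0$, then $u^2/L^2\lesssim Z_0$ and C.2 suffices. Otherwise, put $M=\lfloor C_1L/\gamma^2\rfloor$ and $h=\omega_0\sqrt{m/d}\ge1$.

Since $Md\le p$, we can choose $M$ disjoint blocks of $d$ coordinates. On each block, set $v(x)=-\gamma h\nabla\psi(x/h)$, with $\psi$ from B.4. Set $v=0$ on the remaining coordinates.

This field comes from a convex loss and is $\gamma$-Lipschitz. Also $|v|^2\le\gamma^2h^2M\le C_1L\omega_0^2m/d$. So (1) holds whenever

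$$Z\le\frac d{C_1\omega_0^2L}\asymp\min\Big\{\frac{u^2}{L^2},\frac mL\Big\}.$$

Start the first round at $0$, and average $f(\cdot/h)$ over the $M$ blocks of $X_m$. Let $U$ be the event that this average exceeds its mean under $P_0$ by at least $a_0\gamma/2$.

Suppose the target is sampled exactly once, at a given depth $r\le100$. The blocks are then independent, and Lemma B.6 applies with $\omega=\omega_0/\sqrt{1-r/m}$ and $t=r/h^2$. The mean of the average rises by at least $a_0\gamma$.

By Hoeffding's inequality, both $P_0(U)$ and the conditional probability of the complement of $U$ are at most $\exp(-a_0^2\gamma^2M/2)$. This is at most $\delta$ when $C_1$ is large. Since $\delta\le1/m$,

$$P_1(U)\ge\frac{100}{em}(1-\delta)>(e+1)\delta\ge e^\epsilon P_0(U)+\delta .$$

So privacy fails. ∎

## D. Limitations and future work

We assume that every per-sample loss is smooth. The convergence theorem for Robust-HDP assumes this only for each client's average loss.

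Our constants, including $m_0$, are large and not optimized. The theorems do not give a numerical accountant, and they do not justify reducing the noise in the experiments of Malekmohammadi et al. (2024). The lower bounds concern local DPSGD with worst-case losses, which may be chosen depending on $z$.

The two sides of Theorem 3.2 can differ by $E/\epsilon^2$ times a power of $L$. Those of Theorem 3.3 can differ by a power of $L$. We do not treat shuffled batches, several epochs per round, or steps larger than $1/(6\beta m)$.
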